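# Simultaneous Perturbation Is Minimax Optimal, up to Logarithms, for Stochastic Root Finding Along a Regular Newton Path

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive stochastic approximation solves a system $g(\theta)=0$ of $p$ equations from noisy measurements of $g$, estimating the Jacobian matrix along the way. Simultaneous perturbation (SP) does this with a few measurements per iteration. This paper determines, up to logarithmic factors, how many measurements are needed in total. The noise is independent and Gaussian. The map need not be monotone, but its Jacobian is Lipschitz and is nonsingular along the Newton path from the initial point. In natural units, let $N$ bound the initial residual, let $\sigma$ be the noise level per coordinate, and let $\epsilon\in[e^{-N},1/8]$ be the required accuracy. When $p$ and $N$ exceed a fixed power of $\log[pN(2+\sigma)]$, the minimax number of measurements is $Np(1+p\sigma^2)+p\sigma^2/\epsilon^2$, up to powers of that logarithm. A Newton recursion with Bernoulli SP estimates attains it. The lower bound covers all randomized algorithms, even with the initial Jacobian known exactly, so reusing past Jacobian information saves at most logarithmic factors in the worst case. For maps whose Jacobian is uniformly nonsingular everywhere, the lower bound is proved without the factor $N$.**

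***Index Terms*—Adaptive estimation, Jacobian estimation, minimax lower bounds, root finding, simultaneous perturbation, stochastic approximation.**

## I. Introduction

Stochastic approximation (SA) is the standard way to find a zero of a map $g:\mathbf R^p\to\mathbf R^p$ that can be measured only with noise [1]. When $g$ is strongly monotone, the measurement itself supplies a useful search direction, and iterate averaging gives asymptotic efficiency without a Jacobian estimate [2]. For a general system, the measurement alone does not say which way to move, and the algorithm has to learn something about the Jacobian. This paper is about the cost of that learning.

The classical adaptive methods of Ruppert [3] and Wei [4] use on the order of $p$ finite differences per iteration. Spall [5] reduced the count to three measurements by perturbing all coordinates at once and averaging the resulting crude Jacobian estimates over the run. Feedback and weighting were added in [6]. The hope is that Jacobian information, once collected, keeps its value as the iterate moves. Asymptotic distributions cannot test this hope, because every consistent Jacobian estimate leads to the same limit. Spall stresses that practical runs often end before the asymptotic regime begins. He also leaves open whether Bernoulli perturbations are optimal for the adaptive method, as they are for basic SP [7].

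We address these matters for root finding, in the finite-sample minimax sense. We assume Gaussian noise, a Lipschitz Jacobian, and nonsingularity along the Newton path. In the units of Section II-A, and in the parameter range stated in the abstract, the number of measurements that is necessary and sufficient is

$$Np(1+p\sigma^2)+p\sigma^2/\epsilon^2 \tag{1.1}$$

up to logarithmic factors. The second term is the familiar statistical cost. The first is the cost of reaching the root. It equals the number of damped Newton steps times the cost of estimating a whole Jacobian afresh by SP. The main contribution is the proof that no algorithm can avoid this product.

Several earlier results are close. Following the Newton path is classical [8], [9], and with exact Jacobians $O(N)$ damped Newton steps suffice (see Polyak and Tremba [10]). Yudin and Gasnikov [11] prove lower bounds for Gauss–Newton-type methods that are given Jacobians. Near-optimal stochastic methods are known in the monotone case (e.g., Yoon and Loizou [12]).

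The closest lower bound we know is that of Dereziński, Epperly, and Meyer [13]: about $p/2$ exact matrix–vector products are needed to solve a linear system with an unknown orthogonal matrix. That is a one-time cost, and it disappears if the initial Jacobian is known. Linear maps also cannot produce the term $p^2\sigma^2$, since large perturbations overwhelm the noise. The general reduction of Chewi *et al.* [14] for matrix–vector algorithms needs a dimension at least quadratic in the number of products, which would lose a power of $p$ here.

Our proof constructs a path of orthogonal matrices, of length $O(\log p)$, that starts at the identity and ends at a matrix that is hard to invert. It remains hard even when every matrix on the path can be measured. We then chain independent copies along a hidden curve, in the tradition of Hirsch, Papadimitriou, and Vavasis [15] and Carmon *et al.* [16].

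Section II gives the conditions and the algorithm. Section III states the upper bound. Section IV states the lower bounds and compares efficiencies, and Section V offers concluding remarks. The proofs are in Appendixes A and B.

## II. The Problem and an Adaptive SP Method

### A. Conditions and Units

Let $H(\theta)$ be the Jacobian of $g$. Norms are Euclidean or spectral. The letter $C$ denotes absolute constants that may change from line to line. The algorithm knows the initial point $\theta_0$ and the constants $M,\mu>0$, $N\ge2$, and $\sigma\ge0$ below. We take $p\ge 2$.

- C.1: $\|H(\theta)-H(\theta')\|\le M\|\theta-\theta'\|$ for all $\theta,\theta'$, and $\|g(\theta_0)\|\le N\mu^2/M$.
- C.2: There is a $C^1$ curve $\vartheta:[0,1]\to\mathbf R^p$ with $\vartheta(0)=\theta_0$, $g(\vartheta(t))=(1-t)g(\theta_0)$, and $\|H(\vartheta(t))^{-1}\|\le1/\mu$. We write $\theta^*=\vartheta(1)$.
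- C.3: A measurement at $\theta$ returns $G(\theta)=g(\theta)+(\sigma\mu^2/M)z$, where $z$ is a standard Gaussian vector independent of the past.

*Comments on C.1–C.3:* The curve $\vartheta$ is the Newton path. Condition C.2 holds for every $\theta_0$ if $\|H^{-1}\|\le1/\mu$ everywhere. It also allows singular points and other roots away from the path. No condition refers to the iterates, and there is no monotonicity or positivity condition of the kind discussed in [5, App. B].

Replacing $g$ by $(M/\mu^2)g(\theta_0+(\mu/M)\,\cdot\,)$ gives $M=\mu=1$ and $\theta_0=0$. All theorems are stated in these units. An *algorithm* may choose measurement points anywhere, adaptively and at random, with unlimited memory and computation.

### B. Basic Form of the Algorithm

Let $k_0=\lceil10N\rceil$ and $\hat\theta_0=0$. At iteration $k$, let $\overline G_k$ be the mean of $m_k$ measurements at $\hat\theta_k$. Draw new vectors $\Delta_1,\dots,\Delta_m$ with independent Bernoulli $\pm1$ entries, and measure

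$$\delta G_i=G(\hat\theta_k+c\Delta_i)-G(\hat\theta_k-c\Delta_i).$$

Then set

$$\hat\theta_{k+1}=\hat\theta_k-\overline H_k^{-1}\Big[\overline G_k-\Big(1-\frac{k+1}{k_0}\Big)_+\overline G_0\Big], \tag{2.1a}$$

$$\overline H_k=\Big[\sum_{i=1}^m\frac{\delta G_i}{2c}\Delta_i^T\Big]\Big[\sum_{i=1}^m\Delta_i\Delta_i^T\Big]^{-1}. \tag{2.1b}$$

If an inverse does not exist, the iterate is left unchanged. The terms of the first sum in (2.1b) are the unsymmetrized estimates of [5]. Normalizing by the second sum, rather than by $m$, removes the need for an upper bound on $\|H\|$.

### C. Why One Might Expect to Do Better

The following discussion is informal. Recursion (2.1) discards its Jacobian estimate after each step, although the Jacobian has changed only slightly. Moreover, a Newton step needs only one vector $H^{-1}b$.

If $H$ was known a short distance back, iterative refinement finds this vector from a constant number of products $Hv$. Nesting that device covers a distance $j$ with about $C^j$ products, in any dimension. Thus the dimension need not matter over distances much shorter than $\log p$. Section IV shows that, after a distance of order $\log p$, nearly the full cost of a new Jacobian can be unavoidable.

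## III. Upper Bound

For $0<\epsilon\le1/8$, put $\rho_k=0.1\,(0.9)^{(k-k_0)_+}$, and let $k^*$ be the first $k>k_0$ with $\rho_k\le\epsilon$. For $0<\alpha\le1/2$, put $\kappa=\log(pk^*/\alpha)$.

*Theorem 1—SP Upper Bound:* Suppose that C.1–C.3 hold. For suitable absolute constants $c_0$ and $C_0$, run (2.1) with

$$c=\frac{c_0}{\sqrt p},\qquad m=\big\lceil C_0\,p\,[\kappa+(p+\kappa)\sigma^2]\big\rceil,\qquad m_k=1+\Big\lfloor \frac{C_0(p+\kappa)\sigma^2}{\rho_k^2}\Big\rfloor .$$

With probability at least $1-\alpha$, both $\|g(\hat\theta_{k^*})\|$ and $\|\hat\theta_{k^*}-\theta^*\|$ are at most $\epsilon$. The number of measurements is at most

$$C\Big\{\Big(N+\log\frac1\epsilon\Big)\,p\,[\kappa+(p+\kappa)\sigma^2]+\frac{(p+\kappa)\sigma^2}{\epsilon^2}\Big\}. \tag{3.1}$$

## IV. Lower Bounds and Efficiency Analysis

### A. A Short Matrix Path That Is Hard to Invert

Fix integers $d$ and $L$. For each *layer* $j=1,\dots,L$, draw matrices $Q_{j1},Q_{j2},Q_{j3}$, all independent and uniform on $SO(d)$. We omit $j$ when the layer is clear. Let $P_0=I$ and

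$$P_j=(Q_2^{-1}Q_1)(Q_3^{-1}Q_2)\,Q_3 . \tag{4.1}$$

For orthogonal $A,B$, consider

$$\begin{bmatrix}A&0\\0&I\end{bmatrix}U_\varphi\begin{bmatrix}B&0\\0&I\end{bmatrix}U_\varphi^T,\qquad U_\varphi=\begin{bmatrix}\cos\varphi\, I&-\sin\varphi\, I\\ \sin\varphi\, I&\cos\varphi\, I\end{bmatrix}. \tag{4.2}$$

As $\varphi$ goes from $0$ to $\pi/2$, this moves from $\operatorname{diag}(AB,I)$ to $\operatorname{diag}(A,B)$. It is the standard rotation of $K$-theory [17]. Call it a *split*, and call its reverse a *merge*.

Start from the identity matrix with $L+3$ diagonal blocks of size $d$. For $j=1,\dots,L$, make the following five moves, using an identity block for each split:

1. Split $P_{j-1}$ into $Q_1$ and $Q_1^{-1}P_{j-1}$.
2. Split $Q_1$ into $Q_2$ and $Q_2^{-1}Q_1$.
3. Split $Q_2$ into $Q_3$ and $Q_3^{-1}Q_2$.
4. Merge $Q_3^{-1}Q_2$ with $Q_3$.
5. Merge $Q_2^{-1}Q_1$ with the result, obtaining $P_j$.

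Give each move one unit of time, with $\varphi$ a fixed smooth function that is constant near both ends. This defines a path of orthogonal matrices $R(\tau)$, $0\le\tau\le K=5L$, with $R(0)=I$ and $\|R'\|,\|R''\|\le C$. Let $b$ be a fixed unit vector in the block that finally holds $P_L$, and let $u=R(K)^{-1}b$. We call $(R,u)$ a *lock*.

*Proposition—Cost of One Lock:* There is an absolute constant $C_2$ with the following property. Let $r\ge\max(2,\log d)$ and $d\ge r^{C_2}$. Then there is an $L\le\log_2d$ such that, for every $\sigma\ge0$, any algorithm that takes at most

$$r^{-C_2}\,d\,(1+d\sigma^2)$$

measurements $R(\tau)v+\sigma z$, with $\tau$ and $\|v\|\le3$ chosen adaptively and $z$ as in C.3, and outputs $\hat v$ with $\|\hat v\|\le3$, satisfies

$$\Pr(\langle\hat v,u\rangle>1/2)\le e^{-r}.$$

### B. Lower Bounds for Root Finding

Put $\Lambda=\log[pN(2+\sigma)]$. In the next three statements, $C_3$ is a sufficiently large absolute constant, and we assume

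$$p\ge\Lambda^{C_3},\qquad N\ge\Lambda^{C_3}. \tag{4.3}$$

*Theorem 2a—Regular Newton Path:* Suppose that (4.3) holds and that an algorithm takes at most

$$\Lambda^{-C_3}\,Np\,(1+p\sigma^2)$$

measurements of the form C.3. Then there is a $C^\infty$ map satisfying C.1 and C.2 for which the output $\hat\theta$ obeys

$$\Pr\big(\|g(\hat\theta)\|\ge1/2\ \text{ and }\ \|\hat\theta-\theta^*\|\ge1/2\big)\ge1/2. \tag{4.4}$$

The map may be chosen with $\|H(\theta)\|\le C$ everywhere, and with $H(\theta_0)$ a multiple of $I$ that is known to the algorithm.

*Theorem 2b—Everywhere Nonsingular Jacobian:* Suppose that (4.3) holds and that an algorithm takes at most $\Lambda^{-C_3}p(1+p\sigma^2)$ measurements of the form C.3. Then (4.4) holds for some $C^\infty$ diffeomorphism of $\mathbf R^p$ that satisfies C.1 and has $\|H(\theta)^{-1}\|\le1$ everywhere. Again, $H(\theta_0)$ is a known multiple of $I$.

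Let $n^*(\epsilon)$ be the smallest budget with which some algorithm achieves $\|g(\hat\theta)\|\le\epsilon$ with probability at least $3/4$ whenever C.1–C.3 hold.

*Corollary—Minimax Number of Measurements:* Under (4.3), for $e^{-N}\le\epsilon\le1/8$,

$$\frac1C\Big[\frac{Np(1+p\sigma^2)}{\Lambda^{C_3}}+\frac{p\sigma^2}{\epsilon^2}\Big]\le n^*(\epsilon)\le C\Big[Np(\Lambda+p\sigma^2)+\frac{p\sigma^2}{\epsilon^2}\Big]. \tag{4.5}$$

The same bounds hold for the criterion $\|\hat\theta-\theta^*\|\le\epsilon$.

### C. Efficiency Analysis

*Choice of Perturbation:* In the setting of the corollary, no perturbation distribution improves on Bernoulli $\pm1$ by more than a power of $\Lambda$. This includes distributions that adapt to the data.

*Reuse of Jacobian Information:* Theorem 2a covers every scheme for averaging, weighting, or updating Jacobian estimates. A method that takes three measurements per iteration needs, in the worst case, at least $\Lambda^{-C_3}p(1+p\sigma^2)/3$ iterations per unit of $N$.

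*Finite Differences:* The advantage of SP lies in its tolerance of noise. Take $g_1(\theta)=\theta_1+\frac12\sum_i\theta_i|\theta_i|$ and $g_i(\theta)=\theta_i$ for $i>1$. Coordinate central differences at $0$ with step $c$ have bias of norm $c\sqrt p/2$. With $m$ measurements spread evenly over the coordinates, their noise has spectral norm of order $\sigma p/(c\sqrt m)$. Constant spectral accuracy therefore takes on the order of $p^3\sigma^2$ measurements, compared with a noise cost of $p^2\sigma^2$ for (2.1b).

*Onset of the Asymptotic Regime:* For $\sigma^2\ge1/p$, the statistical term in (4.5) dominates only once $\epsilon$ falls to about $(Np)^{-1/2}$, apart from logarithmic factors. At coarser accuracies, the worst-case cost comes from the part of the run that an asymptotic distribution does not describe.

## V. Concluding Remarks

For nonmonotone root finding along a regular Newton path, under Gaussian noise and (4.3), each unit of progress can cost almost a full Jacobian estimate. Simultaneous perturbation pays this price up to logarithmic factors.

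We have not tried to minimize the power of $\Lambda$. For maps that are nonsingular everywhere, a factor $N$ remains between Theorems 1 and 2b. The hard maps are not gradients, so the lower bounds make no claim about minimizing a loss function. Finally, recursion (2.1) uses the constants in C.1–C.3 and is not tuned for practical use.

## Appendix A
## Proofs of the Results in Sections III and IV-B

### Proof of Theorem 1

*Part 1 (Estimation Errors):* Condition on the past, write $\theta=\hat\theta_k$, and put

$$h(v)=\tfrac12[g(\theta+v)-g(\theta-v)]-H(\theta)v.$$

Then $h$ is odd, $\|h(v)\|\le\|v\|^2/2$, $\|Dh(v)\|\le\|v\|$, and $Dh$ is 1-Lipschitz. Note that $\|c\Delta\|=c_0$.

We bound the covariance of $h(c\Delta)$ by a Poincaré inequality, as is done for gradient estimates in [18]. For a unit vector $a$, flipping coordinate $i$ of $\Delta$ changes $\langle a,h(c\Delta)\rangle$ by at most $2c|(Dh(c\Delta)^Ta)_i|+2c^2$. The Poincaré inequality on the cube bounds the variance by the expected sum of the squared half-differences. Hence

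$$E\langle a,h(c\Delta)\rangle^2\le2c^2c_0^2+2pc^4=4c^2c_0^2.$$

Also, $\|h(c\Delta)\|^2\le pc^2c_0^2/4$.

Let $\boldsymbol\Delta$ and $\mathbf h$ have columns $\Delta_i$ and $h(c\Delta_i)$. The matrix Chernoff bounds [19] give

$$\boldsymbol\Delta\boldsymbol\Delta^T\succeq\tfrac m2I,\qquad\|\mathbf h\|^2\le Cmc^2c_0^2,$$

except with probability $2pe^{-m/(Cp)}$. If $\mathbf z$ contains the noise in the vectors $\delta G_i/2$, then

$$\overline H_k-H(\theta)=c^{-1}(\mathbf h+\mathbf z)\boldsymbol\Delta^T(\boldsymbol\Delta\boldsymbol\Delta^T)^{-1}.$$

Given $\boldsymbol\Delta$, the $p\times p$ matrix $\mathbf z\boldsymbol\Delta^T(\boldsymbol\Delta\boldsymbol\Delta^T)^{-1/2}$ has independent Gaussian entries of variance $\sigma^2/2$. Its norm is at most $C\sigma\sqrt{p+\kappa}$, except with probability $e^{-2\kappa}$. Thus

$$\|\overline H_k-H(\theta)\|\le Cc_0+C\sigma c_0^{-1}\sqrt{p(p+\kappa)/m}.$$

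Choose $c_0$ small and then $C_0$ large. A Gaussian tail bound for $\overline G_k$ and a union bound show that, with probability at least $1-\alpha$,

$$\|\overline H_k-H(\hat\theta_k)\|\le0.1,\qquad\|\overline G_k-g(\hat\theta_k)\|\le0.1\rho_k\qquad(k<k^*). \tag{A1}$$

*Part 2 (Tracking):* Assume (A1), and let $x_k=\vartheta(\min(k/k_0,1))$. Since $\|\vartheta'\|\le N$, we have $\|x_{k+1}-x_k\|\le\rho_k$. We show by induction that $\|\hat\theta_k-x_k\|\le\rho_k$.

If this holds at $k$, then $\|\hat\theta_k-x_{k+1}\|\le2\rho_k$ and $\|\overline H_k^{-1}\|\le1/0.7$. The bracket in (2.1a) is within $0.2\rho_k$ of $g(\hat\theta_k)-g(x_{k+1})$. Taylor's formula gives

$$\|\hat\theta_{k+1}-x_{k+1}\|\le\frac{0.2\rho_k+2\rho_k^2+0.2\rho_k}{0.7}\le0.9\rho_k\le\rho_{k+1}.$$

For $k\ge k_0$, the step has length at most $2\rho_k$, and $\overline H_k$ maps it to $-\overline G_k$. Therefore

$$\|g(\hat\theta_{k+1})\|\le0.1\rho_k+0.2\rho_k+2\rho_k^2\le\rho_{k+1}.$$

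Both errors at $k^*$ are thus at most $\epsilon$. Summing $2m+m_k$ over $k<k^*$ gives (3.1). Q.E.D.

### Proof of Theorem 2a

We build a map with absolute constants $\mu_0\le1\le M_0$ in place of $\mu$ and $M$, and rescale at the end. Let $r=10\Lambda$ and $d=\lfloor p/(8\Lambda)\rfloor$. By (4.3), the proposition applies, and $1+2(L+3)d\le p$. On any unused coordinates, set $g_i(\theta)=\theta_i$.

*Part 1 (The Map):* Write $\theta=(s,x)$, where $s$ is a scalar and $x$ consists of two registers of dimension $(L+3)d$. Let $x^{(j)}$ be register number $j\bmod2$. Take independent locks $(R_j,u_j)$, $j=1,\dots,T$.

Put $\ell=2K+4$, and call the interval $(j-1)\ell\le s\le j\ell$ *stage $j$*. Define functions $\tau_j,\psi_j,\phi_j$ of $s$ that vanish for $s\le0$ and change only as follows. Stage $j$ has six consecutive phases:

1. $\tau_j$ rises from $0$ to $K$ at unit speed.
2. $\psi_j$ rises from $0$ to $1$.
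3. $\phi_j$ rises from $0$ to $1$.
4. $\phi_{j-1}$ falls from $1$ to $0$.
5. $\psi_{j-1}$ falls from $1$ to $0$.
6. $\tau_j$ returns to $0$ at unit speed.

Phases 2–5 have length one and use a fixed smooth ramp. Phases 4 and 5 are idle when $j=1$.

In stage $j$, let $A(s)$ apply $R_j(\tau_j(s))$ to $x^{(j)}$ and fix the other register. Outside the stages, let $A(s)=I$. Let $\gamma(s)=\sum_j\psi_j(s)u_j$, with $u_j$ placed in register $j\bmod 2$.

Choose smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ equal $1$ up to $2$ and $0$ from $3$ on. Let $\chi_1$ equal $1$ up to $1/2$ and $0$ from $3/4$ on. For a fixed unit vector $a$, define

$$\Theta(s,x)=\chi_0(\|x\|)\prod_{j=1}^T\big[1-\phi_j(s)\,\chi_1(\langle x^{(j)},u_j\rangle)\big],$$

$$g(s,x)=\big(s-T\ell,\ \ \Theta\,A(s)(x-\gamma(s))+(1-\Theta)\,a\big). \tag{A2}$$

At any $s$, at most two of the $\phi_j$ and two of the $\psi_j$ are nonzero. Also, $\Theta$ vanishes for $\|x\|\ge3$. Hence $g$ is smooth, and its first two derivatives are bounded by absolute constants.

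On the support of $\phi_j$, register $j\bmod2$ of $\gamma$ equals $u_j$. Moreover, $\|\gamma\|\le\sqrt2$. So $\Theta=1$ near the curve $x=\gamma(s)$. On this curve,

$$g=(s-T\ell,0),\qquad H^{-1}=\begin{bmatrix}1&0\\ \gamma'&A^T\end{bmatrix}.$$

The curve is therefore the Newton path, $H(0)=I$, and $\theta^*=(T\ell,u_T)$.

Conditions C.1 and C.2 hold with absolute $\mu_0,M_0$ if we take $T=\lfloor N\mu_0^2/(M_0\ell)\rfloor$. The noise in C.3 then has level $\sigma_1=\sigma\mu_0^2/M_0$. Put $q=\lfloor r^{-C_2}d(1+d\sigma_1^2)\rfloor$. For $C_3$ large, $Tq$ is at least the budget in the theorem.

*Part 2 (One Lock at a Time):* Say that $(s,x)$ *opens* lock $j$ if $\|x\|\le3$ and $\langle x^{(j)},u_j\rangle>1/2$. Define $g^{[j]}$ by (A2), with the value of $\chi_1$ replaced by $1$ in all factors of index at least $j$. Then $g^{[j]}=g$ at every point that opens none of the locks $j,\dots,T$.

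A measurement of $g^{[j]}$ can be simulated from locks $1,\dots,j-1$ and one measurement of lock $j$:

- Before stage $j$, only the earlier locks appear.
- In phases 1–3 of stage $j$, we have $R_j(\tau_j)\psi_ju_j=\psi_jb$. Lock $j$ then appears only through $R_j(\tau_j)(\Theta x^{(j)})$, and the argument is a known vector of norm at most $3$.
- After phase 3, some $\phi_i$ with $i\ge j$ equals $1$, so the modified $\Theta$ vanishes.

Divide the measurements into $T$ epochs of length $q$, and count the output $\hat\theta$ as a point of the last epoch. Consider the experiment in which epoch $j$ is answered with $g^{[j]}$. Every point in epochs $1,\dots,i$ is computed from at most $q$ measurements of lock $i$ and from data independent of that lock. By the proposition, such a point opens lock $i$ with probability at most $e^{-r}$.

Since $T(Tq+1)e^{-r}\le1/2$, with probability at least $1/2$ no point of any epoch $j$ opens a lock $i\ge j$. On this event, the experiment coincides with the true one driven by the same noise and randomness.

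In particular, $\hat\theta=(s,x)$ does not open lock $T$, so $\|\hat\theta-\theta^*\|\ge1/2$. If $|s-T\ell|<1$, then $\phi_T(s)=1$ and $\Theta=0$. Thus $\|g(\hat\theta)\|\ge1$ whatever the value of $s$.

Some fixed choice of locks inherits this probability bound. Rescaling to $M=\mu=1$ does not decrease either error. Q.E.D.

### Proof of Theorem 2b

Take $r$, $d$, and the unused coordinates as above, and take a single lock. Let $\tau:[0,\infty)\to[0,K]$ be $K$ times a fixed smooth bump that is supported in $[1/2,2]$ and equals $1$ at $1$. Put

$$g(\theta)=R(\tau(\|\theta\|))\,\theta-b.$$

The first term rotates each sphere about the origin. Hence $g$ is a bijection with root $u$, and $H(0)=I$. With the skew matrix $\Omega=R^TR'$,

$$H(\theta)=R\big[I+\tau'\,\Omega\theta\theta^T/\|\theta\|\big].$$

The second term in brackets has square zero. It follows that $\|H^{-1}\|\le1/\mu_0=CK$, and that $H$ has Lipschitz constant at most $M_0=CK^2$. Since $\|g(0)\|=1$, C.1 holds when $N\ge CK^4$, which (4.3) ensures.

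Measurements with $\|\theta\|\ge2$ do not depend on the lock. All others are lock measurements with noise level $\sigma\mu_0^2/M_0$. If $\|\hat\theta-u\|<1/2$, then $\|\hat\theta\|\le 3$ and $\langle\hat\theta,u\rangle>1/2$. For $C_3$ large, the proposition shows that this has probability at most $e^{-r}$. Finally, $\|g(\hat\theta)\|\ge\mu_0\|\hat\theta-u\|$. Fixing the lock and rescaling gives (4.4). Q.E.D.

### Proof of the Corollary

For $\epsilon\ge e^{-N}$ and $\alpha=1/4$, we have $\kappa\le C\Lambda\le Cp$, so Theorem 1 gives the upper bound. Theorem 2a gives the first term of the lower bound.

For the second term, take $g(\theta)=\theta-\theta^*$, with $\theta^*$ uniform on a $3\epsilon$-separated set of $2^p$ points in the ball of radius $6\epsilon$. Then $n$ measurements carry at most $18n\epsilon^2/\sigma^2$ nats about $\theta^*$. Fano's inequality gives $n\ge p\sigma^2/(C\epsilon^2)$. Q.E.D.

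## Appendix B
## Proof of the Proposition in Section IV-A

Call the matrices $Q_{ji}^{\pm1}$ *letters*. The *words* of layer $j$ are

$$Q_1,\ \ Q_2,\ \ Q_3,\ \ Q_1^{-1}P_{j-1},\ \ Q_2^{-1}Q_1,\ \ Q_3^{-1}Q_2,\ \ Q_3^{-1}Q_2Q_3,\ \ P_j. \tag{B1}$$

Each word has at most six letters, and each $Q_{ji}$ occurs in at most nine words. When a word is applied to a vector letter by letter, the following rule holds.

> (*) $Q_1^{-1}$ is applied only to an output of $P_{j-1}$. For $i=2,3$, $Q_i^{-1}$ is applied only to an output of $Q_{i-1}$.

Lemma 1 replaces many noisy measurements by a few exact ones and a weak observation of each word. Lemma 2 shows that newly revealed directions remain nearly orthogonal despite the weak observations. Lemma 3 uses (*) to show that each layer doubles the time for which the lock holds.

We write $\Pi_A$ for the orthogonal projection onto $A$, and $\cos(A,B)=\|\Pi_A\Pi_B\|$. Throughout, $\delta=10^{-4}$.

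### A. Removing the Noise

The next lemma is a sequential form of the familiar splitting of one Gaussian observation into two independent ones.

*Lemma 1:* Let $w$ be an unknown $d\times d$ matrix, $\sigma>0$, and $\lambda\ge2$. Any $q$ adaptive measurements $wv+\sigma z$ with $\|v\|\le1$ can be simulated exactly from at most $2q/\lambda$ noise-free products $wf$ and one observation

$$Y=\lambda w+\sigma\sqrt\lambda\,Z,$$

where $Z$ has independent standard Gaussian entries.

*Proof:* We maintain a subspace $U$, with $w$ known on $U^\perp$, an operator $0\preceq\Sigma\preceq\lambda I$ on $U$, and a linear map $\tilde Y$ on $U$. The invariant is that, given $w$ and the simulated answers, the rows of $\tilde Y-w\Sigma$ are independent $N(0,\sigma^2\Sigma)$. Initially $U=\mathbf R^d$, $\Sigma=\lambda I$, and $\tilde Y=Y$.

Before each measurement, while $\Sigma$ has an eigenvector $f$ with eigenvalue below $\lambda/2$, request $wf$ and restrict everything to $U\cap f^\perp$. This preserves the invariant.

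It suffices to answer for $v\in U$. Now $\omega=v^T\Sigma^{-1}v\le1$. With a new standard Gaussian $z'$, answer

$$y=\tilde Y\Sigma^{-1}v+\sigma\sqrt{1-\omega}\,z',$$

and replace $(\tilde Y,\Sigma)$ by $(\tilde Y-yv^T,\Sigma-vv^T)$.

Each coordinate of $y-wv$ has variance $\sigma^2$, and its covariance with the corresponding old noise row is $\sigma^2v$. The new noise row is therefore independent of it and has covariance $\sigma^2(\Sigma-vv^T)$. So the answer has the right law, and the invariant persists.

The nonnegative quantity $\operatorname{tr}(\lambda I-\Sigma)$ starts at zero. It rises by at most $1$ per measurement and falls by more than $\lambda/2$ per exact product. Q.E.D.

### B. Fresh Vectors Under a Weak Observation

Suppose now that the $Q_{ji}$ have joint density proportional to $e^V$ with respect to the uniform law, where

$$V=\sum_{\text{words }w}\operatorname{tr}(B_w^Tw),\qquad\|B_w\|\le4\beta d. \tag{B2}$$

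A *run* is a sequence of $n$ steps. Each step applies a letter to an input vector and observes the output exactly. The letter and input are determined by the earlier outputs. Let $\mathcal G_t$ be the $\sigma$-field generated by the first $t$ steps.

Let $D_t(e)$ be the span of the inputs to $e$ and the outputs of $e^{-1}$ up to step $t$. This is the subspace on which $e$ is known. If step $t$ uses $e$, let $f_t$ be the normalized component of its input orthogonal to $D_{t-1}(e)$, or zero if that component vanishes. We call $\xi_t=ef_t$ the *fresh vector* of the step, and $e$ its *type*. The step adds $f_t$ to $D(e)$ and $\xi_t$ to $D(e^{-1})$, each as a new orthogonal direction.

*Lemma 2:* There is an absolute constant $C_1$ with the following property. Suppose that $r\ge\max(2,\log d)$, $L\le2r$, $\beta\le r^{-C_1}$, and $r\le n\le r^{-C_1}d$. For $0\le t\le n$, let $A_t$ be a $\mathcal G_t$-measurable subspace of dimension at most $3n$ that contains $\xi_1,\dots,\xi_t$. Then, with probability at least $1-e^{-3r}$:

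a) $\cos(A_t,F)\le\delta$ whenever $F$ is spanned by fresh vectors of steps after $t$;

b) $\cos(F,F')\le\delta$ whenever $F$ and $F'$ are spanned by the fresh vectors of disjoint sets of steps.

*Proof:* Under the uniform law, the unexplored parts of the matrices are, given $\mathcal G_{t-1}$, independent and uniform on copies of groups $SO(d')$ with $d'\ge d-n$. This follows from invariance, as in [13, Th. 3.1]. Under (B2), the conditional law has density proportional to $e^V$ on the same product of groups.

Let $\Xi$ and $\overline\Xi$ have columns $\xi_t$ and $E(\xi_t|\mathcal G_{t-1})$. A subscript on these matrices selects columns.

*Part 1 (Conditional Means):* Treat inverses as transposes, so that $V$ is a polynomial. Let $\nabla_eV$ be its Euclidean gradient with respect to the letter $e$, and put

$$\Gamma_e=\nabla_eV-e\,(\nabla_eV)^Te.$$

By (B1) and (B2), $\|\Gamma_e\|\le C\beta d$ always.

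On $SO(d')$ with the Frobenius metric, a matrix entry is an eigenfunction of the Laplacian with eigenvalue $-(d'-1)/2$. The tangential part at $X$ of a Euclidean gradient $B$ is $(B-XB^TX)/2$. If step $t$ uses $e$, integration by parts in the unexplored block of $e$ therefore gives

$$E(\xi_t|\mathcal G_{t-1})=E(\zeta_t|\mathcal G_{t-1}),\qquad\zeta_t=\frac{(I-\Pi_{t-1})\,\Gamma_e f_t}{d_t-1}. \tag{B3}$$

Here $\Pi_t$ projects onto $D_t(e^{-1})$, and $d_t=d-\dim D_{t-1}(e)$.

Fix a sample point and a letter $e$. Then $\Gamma_e$ does not depend on $t$, and the nonzero $f_t$ of the steps using $e$ are orthonormal. Summing over those steps,

$$\sum_t\Pi_{t-1}\Gamma_ef_tf_t^T=\sum_t\sum_{s<t}(\Pi_s-\Pi_{s-1})\,\Gamma_ef_tf_t^T.$$

Group the pairs $s<t$ by the length of the smallest dyadic interval containing both. Each group is a sum of blocks of $\Gamma_e$ with mutually orthogonal domains and mutually orthogonal ranges, so it has norm at most $\|\Gamma_e\|$. There are $\lceil\log_2n\rceil$ groups. (This is the usual bound for triangular truncation [20].) Adding over the $6L$ letters, the matrix $\Psi$ with columns $\zeta_t$ satisfies $\|\Psi\|\le C\beta r^2$ always.

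We now use the noncommutative Stein inequality of Pisier and Xu [21, Th. 2.3], whose constant is of order $r$ [22]. For random matrices $a_t$, not necessarily adapted, with $\bar a_t=E(a_t|\mathcal G_{t-1})$ and $r\ge2$, it states that

$$E\operatorname{tr}\Big(\sum_t\bar a_t\bar a_t^T\Big)^{r/2}\le(Cr)^r\,E\operatorname{tr}\Big(\sum_ta_ta_t^T\Big)^{r/2}.$$

Let $a_t$ have $\zeta_t$ as its only nonzero column. By (B3), $E\|\overline\Xi\|^r\le d\,(C\beta r^3)^r$. Since $d\le e^r$, Markov's inequality gives $\|\overline\Xi\|\le C\beta r^3$, except with probability $e^{-4r}$.

*Part 2 (Fluctuations):* The group $SO(d')$ has Ricci curvature $(d'-2)/4$. Along a geodesic with skew generators $\Omega_{ji}$, each term in the second derivative of $\operatorname{tr}(B_w^Tw)$ is at most $\|B_w\|$ times the product of the Frobenius norms of two generators. Hence the Hessian of $V$ is bounded by $C\beta d$.

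For small $\beta$, the Bakry–Émery criterion and Herbst's argument [23, Sec. 4.4] show that 1-Lipschitz functions are conditionally sub-Gaussian with variance parameter $C/d$. Let $a\in A_t$ be a $\mathcal G_t$-measurable unit vector, and let $(y_s)$ be a fixed unit vector. Then

$$\sum_{s>t}y_s\big\langle a,\ \xi_s-E(\xi_s|\mathcal G_{s-1})\big\rangle$$

is sub-Gaussian with parameter $C/d$.

Take $1/4$-nets for $a$ and $y$, giving at most $9^{4n}$ pairs, and take a union bound over the pairs and over $t$. Together with Part 1, this shows that, except with probability $2e^{-4r}$,

$$\|\Pi_{A_t}\Xi_{>t}\|\le\delta_1:=C\big(\beta r^3+\sqrt{n/d}\big)\qquad\text{for all }t. \tag{B4}$$

*Part 3 (Gram Matrix):* If $J_1,J_2$ are the two halves of a dyadic interval, (B4) gives $\|\Xi_{J_1}^T\Xi_{J_2}\|\le\delta_1\|\Xi\|$. By the same dyadic grouping, the off-diagonal part of $\Xi^T\Xi$ has norm at most $\delta_1\|\Xi\|\lceil\log_2n\rceil$.

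The nonzero columns are unit vectors. For $C_1$ large, it follows that $\|\Xi\|\le2$, that their Gram matrix is within $\delta/2$ of the identity, and that $\delta_1\le\delta/2$. This proves b), and with (B4) it proves a). Q.E.D.

### C. Each Layer Doubles the Time

Call a run *legal* if it consists of letter-by-letter evaluations of words and of null steps (steps with input $0$), and its first step is null.

For $j\ge1$, let $O_t(j)$ be the span of the outputs of all evaluations of $P_j$ completed by step $t$. This includes those inside evaluations of $Q_{j+1,1}^{-1}P_j$. Let $O_t(0)$ be the span of all inputs up to step $t$. We regard $b$ as a vector in $\mathbf R^d$.

*Lemma 3:* Suppose that the numerical conditions of Lemma 2 hold with $n=31\cdot2^L$. Under (B2), any legal run of $2^L$ steps satisfies

$$\|\Pi_{O_{2^L}(L)}\,b\|\le41\delta$$

with probability at least $1-e^{-2r}$.

*Proof:* Call the steps of the given run *original*, and use their numbering for time. Let $S_t$ be the span of the inputs of steps $1,\dots,t+1$ and the outputs of steps $1,\dots,t$. It is known after step $t$, and $S_0=\{0\}$.

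For a dyadic interval $J=(t_0,t_0+2^j]$, let $X(J)$ be the orthogonal complement of $S_{t_0}$ in $S_{t_0}+O_{t_0+2^j}(j)$. If $j=0$, then $X(J)=\{0\}$.

*Part 1 (Auxiliary Runs):* For $j\ge1$, write $P_j^{-1}=e_5e_4e_3e_2e_1$, where

$$(e_1,\dots,e_5)=(Q_2,\ Q_1^{-1},\ Q_3,\ Q_2^{-1},\ Q_3^{-1}).$$

The *insertion for $J$* applies $e_1$ to a basis of $S_{t_0}$, then $e_2$ to all the results, and so on through $e_5$. It uses only letters of layer $j$. It serves only the analysis and does not alter the original steps.

Let $\mathcal R(J)$ be the original run with this insertion placed just after step $t_0$. For a half $J'$ of $J$, let $\mathcal R(J,J')$ be the original run with the insertions for both $J$ and $J'$ placed at the start of $J'$. Intervals of length one have no insertion.

There are at most $3\cdot2^L\le d$ such runs, each of length at most $n$. Pad them with null steps. In each run, apply Lemma 2 with $A_t$ spanned by $b$, all inputs and outputs so far, and the next original input. With probability at least $1-e^{-2r}$, conclusions a) and b) hold in every run. The rest of the proof is deterministic.

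Let $W(J)$ be the span of the fresh vectors of type $Q_{j2}^{-1}$ produced in $\mathcal R(J)$ during the insertion or during $J$. For $j=0$, let $W(J)=\{0\}$. We claim that

$$\operatorname{dist}(v,W(J))\le40\delta\,\|v\|\qquad\text{for all }v\in X(J). \tag{B5}$$

For $J=(0,2^L]$, we have $X(J)=O_{2^L}(L)$, and a) gives $\|\Pi_{W(J)}b\|\le\delta$. So (B5) implies the lemma.

The claim is trivial for $j=0$. Let $j\ge1$, and assume it for the halves $J_1,J_2$ of $J$. For a letter $e$ of layer $j$, let $\Phi_e^l$ be the span of the vectors $f_t$, computed in $\mathcal R(J)$, of the original steps in $J_l$ that use $e$. Let $F_e^l=e\Phi_e^l$ be the span of the corresponding fresh vectors.

*Part 2 (Three Small Overlaps):* We show that

$$\cos\big(F^l_{e_m},\ \Phi^l_{e_{m+1}}\big)\le\eta:=82\delta\qquad(m=1,3,4;\ \ l=1,2). \tag{B6}$$

In these three cases $e_{m+1}=Q_i^{-1}$, with $i=1,2,3$ respectively. In each case, $e_m$ is not one of $Q_1,\dots,Q_i$.

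Write $J_l=(t',t'']$, and work in $\mathcal R(J,J_l)$. After its insertions, the subspaces $D(e)$ of layer $j$ are the same as in $\mathcal R(J)$ at the start of $J_l$. So $\Phi_e^l$ and $F_e^l$ are unchanged. The fresh vectors of layer $j-1$ are those of $\mathcal R(J_l)$, so $W(J_l)$ is also unchanged.

Let $F^*$ be spanned by the fresh vectors of the insertion for $J$ together with $F^l_{Q_1},\dots,F^l_{Q_i}$. Just after that insertion, every subspace $D(e)$ of layer $j$ lies in $S_{t'}+F^*$. During $J_l$, the space $D(Q_{i'}^{-1})$ grows only by fresh vectors of type $Q_{i'}$ and by inputs to $Q_{i'}^{-1}$. Applying (*) for $i'=1,\dots,i$ in turn gives

$$\Phi^l_{Q_i^{-1}}\subseteq S_{t'}+O_{t''}(j-1)+F^*=S_{t'}+X(J_l)+F^*. \tag{B7}$$

The spaces $W(J_l)$, $F^*$, and $F^l_{e_m}$ come from disjoint sets of steps, all made after $S_{t'}$ is known. By a), b), and the induction hypothesis, any two of the four spaces $S_{t'}$, $X(J_l)$, $F^*$, and $F^l_{e_m}$ have cosine at most $41\delta$.

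A unit vector in the right side of (B7) therefore splits into three terms whose norms sum to at most $\sqrt{3/(1-82\delta)}\le2$. Its projection on $F^l_{e_m}$ has norm at most $82\delta$. This proves (B6).

*Part 3 (Induction Step):* Work in $\mathcal R(J)$. At the end of $J$, each letter $e$ of layer $j$ has the orthogonal decomposition

$$D(e)=D^0(e)\oplus\Phi_e^1\oplus\Phi_e^2\oplus\big(F^1_{e^{-1}}\oplus F^2_{e^{-1}}\big), \tag{B8}$$

where $D^0(e)$ is the value of $D(e)$ just after the insertion.

Take a unit vector $v_0\in X(J)$, and put $v_m=e_mv_{m-1}$. Then $v_{m-1}\in D(e_m)$ for every $m$. Indeed, this holds for vectors in $S_{t_0}$ because of the insertion, and for outputs of $P_j$ because their evaluation passed through the same vectors in reverse. Define

$$x_m^l=\|\Pi_{\Phi^l_{e_m}}v_{m-1}\|=\|\Pi_{F^l_{e_m}}v_m\|\le1.$$

For $m\le4$, decompose $v_m$ by (B8) with $e=e_{m+1}$, and project on $F^l_{e_m}$. By a), the part in $D^0$ contributes at most $\delta$. So does the part in $\Phi^1$ when $l=2$. Since $e_m\ne e_{m+1}^{-1}$, b) shows that the last part contributes at most $\delta$. With $\eta_2=1$ and $\eta_m=\eta$ otherwise, (B6) gives

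$$x_m^1\le2\delta+\eta_mx_{m+1}^1+x_{m+1}^2,\qquad x_m^2\le3\delta+\eta_mx_{m+1}^2.$$

Working down from $m=4$ yields the following bounds.

| $m$ | bound on $x_m^1$ | bound on $x_m^2$ |
|---|---|---|
| 4 | $1$ | $3\delta+\eta$ |
| 3 | $5\delta+2\eta$ | $6\delta+\eta^2$ |
| 2 | $13\delta+3\eta$ | $9\delta+\eta^2$ |
| 1 | $24\delta+4\eta^2$ | $12\delta+\eta^2$ |

The first batch of the insertion makes $D(Q_2)$ equal to $S_{t_0}$. The remaining batches enlarge it only by fresh vectors of type $Q_2^{-1}$. Hence (B8) for $e_1=Q_2$ reads

$$D(Q_2)=S_{t_0}\oplus W(J)\oplus\Phi^1_{Q_2}\oplus\Phi^2_{Q_2}.$$

Since $v_0\perp S_{t_0}$ and $\delta=10^{-4}$,

$$\operatorname{dist}(v_0,W(J))\le x_1^1+x_1^2\le36\delta+5\eta^2\le40\delta.$$

This proves (B5). Q.E.D.

### D. Proof of the Proposition

Let $\beta=r^{-C_1}$, and let $L$ be the largest integer with $31\cdot2^L\le r^{-C_1}d$. For $C_2$ large, Lemma 3 applies. Let $q$ be the number of measurements.

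By (4.2), each block of $R(\tau)v$ is a sum of at most two terms $wv'$. Here $w$ is a word or the identity, and $v'$ is a known vector of norm at most $3$. Each lock measurement can therefore be simulated from at most $2(L+3)$ word measurements, with inputs of norm at most $1$ and noise level $\sigma'=\sigma/(3\sqrt2)$, adding independent noise where needed.

Put $\lambda=\beta^2d\sigma'^2$. If $\lambda<2$, supply all these products exactly and take $V=0$.

If $\lambda\ge2$, apply Lemma 1 to each word $w$, with independent observations $Y_w$. Since $\|w\|_F$ is constant, the conditional law of the $Q_{ji}$ given the $Y_w$ has density proportional to $e^V$, with $B_w=Y_w/\sigma'^2$. Except with probability $8Le^{-d/2}$, all the Gaussian matrices $Z$ have norm at most $3\sqrt d$. In that case

$$\|B_w\|\le\beta^2d+3\beta d\le4\beta d,$$

as (B2) requires.

Condition on the $Y_w$ and on the internal randomness of the algorithm and of the simulation. The exact products are then chosen deterministically from the earlier exact answers. Add an initial null step and a final evaluation of $P_L$ on the block of $\hat v$ that contains $u$. The result is a legal run whose length is at most

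$$6+\frac{CLq}{\max(\lambda,2)}\le6+\frac{CL\,q}{\beta^2(1+d\sigma^2)}\le6+Cr^{1+2C_1-C_2}d\le2^L$$

for $C_2$ large. Pad it to length $2^L$.

The output of the final evaluation lies in $O_{2^L}(L)$, has norm at most $3$, and has inner product $\langle\hat v,u\rangle$ with $b$. By Lemma 3,

$$\langle\hat v,u\rangle\le123\,\delta<1/2,$$

except with probability $e^{-2r}+8Le^{-d/2}\le e^{-r}$. Q.E.D.
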